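# On an Augmented Hamiltonian Algorithm with a Vanishing $L_1$-Penalty on Singular Arcs

Claude

*Autonomous unpublished manuscript*

The algorithm of U. Flemmig and H. Poppe is considered in an implicit form and with penalty weights tending to zero. We assume a scalar control entering affinely, a unique optimal control, and singular arcs of order $r$ with the strengthened Kelley condition. Weights giving $L_1$-convergence to the optimal control exist for every initial control if and only if the input gain satisfies a Lusin condition of order $2r$. This condition holds for smooth data. Under it, every null sequence of weights gives convergence if $r=1$. If instead $r$ is even, the cost is strictly convex and the singular set has positive measure, then there are an initial control and a null sequence of weights for which no subsequence converges.

*Key words:* optimal control, augmented Hamiltonian, singular arcs, chattering, convergence of sequences of controls

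*AMS subject classification:* 49M05, 49K15, 65K10

## 1. Introduction

We consider control problems with fixed time and a bounded scalar control. SAKAWA and SHINDO [11] and BONNANS [2] studied an algorithm which minimizes the Hamiltonian plus a quadratic penalty on the change of the control. A recent analysis [7] obtains weakly convergent subsequences for control-affine systems. FLEMMIG and POPPE [4] used the $L_1$-distance as penalty. The decrease of the cost then bounds the length of the step, so the whole sequence converges in $L_1$. But this needs weights bounded away from zero, and with such weights the limit need not be an extremal (Section 3).

We ask whether the $L_1$-convergence survives when the weights tend to zero. We take the costate at the new control, so that each step minimizes the penalized cost; Section 3 gives the reason. If the optimal control is unique, the iterates converge to it weakly, and strongly where it is bang-bang. The question is therefore one about singular arcs. Under hypotheses (H1)–(H3) of Section 2, with $r$ the order of the problem, we prove the following.

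- Suitable weights exist for every initial control exactly when the input gain satisfies the Lusin condition (L) of Section 2 (Theorem 1). Continuous dependence on time, as assumed in [4], is not enough, and neither are $2r-1$ continuous derivatives.
- If (L) holds and $r=1$, every null sequence of weights is suitable (Theorem 2).
- If (L) holds, $r$ is even and the cost is strictly convex, then for some initial control and weights all iterates stay bang-bang on nearly the whole singular set. For Fuller's problem started at the origin, *every* non-optimal initial control gives convergence for one null sequence of weights and divergence for another (Theorems 1 and 3).

Iterations of this kind underlie Ekeland's principle [3] and the multiscale decomposition of TADMOR, NEZZAR and VESE [12]. For the latter, MODIN, NACHMAN and RONDI [9] proved convergence of the residuals, and they modified the iteration to obtain convergent subsequences. REBEGOLDI and RONDI [10] proved convergence of the iterates for Hilbert norm penalties, and gave counterexamples for Banach norms using specially constructed operators. Our penalty is not a Hilbert norm, and divergence occurs already for the double integrator with bounded controls. The influence of a nonsmooth weight on a single total variation step was studied in [5].

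Two tools adapt known ideas. Lemma 4 is a version, at density points, of the energy method of BERNIS [1]. Lemma 5 rests on the parity argument of the junction theorem of MCDANELL and POWERS [8]. The main step towards divergence is Lemma 7, which improves the resulting partial obstruction to an almost complete one.

## 2. Problem

Let $T=[t_0,t_1]$, and let $U_{ad}$ be the set of measurable functions $u:T\to[-1,1]$. We consider the system

$$\dot x=f_0(x,t)+\beta(t)\,u\,f_1(x,t),\qquad x(t_0)=x_0\in\mathbf R^n, \tag{1}$$

and minimize over $U_{ad}$ the cost

$$J(u)=\int_T\big[L_0(x,t)+\beta(t)\,u\,L_1(x,t)\big]dt+g(x(t_1)). \tag{2}$$

The gain $\beta$ carries the part of the time dependence which may be rough. We write $\|\cdot\|$ for the $L_1$-norm, $\rightharpoonup$ for weak convergence in $L_1$, and $|A|$ for the measure of a set $A$. The Hamiltonian and the augmented Hamiltonian are

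$$H=L_0+(\lambda,f_0)+\beta u\,\big[L_1+(\lambda,f_1)\big],\qquad K_\mu(x,u,v,\lambda,t)=H(x,u,\lambda,t)+\mu|u-v|.$$

The weight $\mu$ corresponds to $|T|/\varepsilon$ in [4]. To a control $u$ belong its state $x_u$ and its costate $\lambda_u$, which solves

$$\dot\lambda=-H_x(x_u,u,\lambda,t),\qquad\lambda(t_1)=g_x(x_u(t_1)). \tag{3}$$

The switching function is $\sigma_u=L_1(x_u,t)+(\lambda_u,f_1(x_u,t))$. The derivative of $J$ at $u$ in the direction $z-u$ is $\int_T\beta\sigma_u(z-u)\,dt$. We put

$$P_\mu(v)=\operatorname*{argmin}_{u\in U_{ad}}\big[J(u)+\mu\|u-v\|\big],$$

and call $u$ *$\mu$-stable* if $u\in P_\mu(u)$.

**Algorithm:**

*Step 1:* Choose $u^0\in U_{ad}$ and set $k=0$.

*Step 2:* Increase $k$ by one and choose a weight $\mu_k>0$.

*Step 3:* Choose $u^k\in P_{\mu_k}(u^{k-1})$ and return to Step 2.

The following **Hypotheses** are in force throughout.

**(H1)** The functions $f_0,f_1,L_0,L_1$ and their derivatives with respect to $x$ are continuous on $\mathbf R^n\times T$, and $g$ is continuously differentiable. We have $|f_0|+|f_1|\le C(1+|x|)$, and $\beta$ is continuous and positive.

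**(H2)** The optimal control $u^*$ is unique. We put $S=\{t:|u^*(t)|<1\}$ and $\sigma^*=\sigma_{u^*}$.

**(H3)** There are an integer $r\ge1$ and continuous functions $a,c$ of $(x,\lambda,t)$ such that, for every $u\in U_{ad}$, we have $\sigma_u\in W^{2r,\infty}(T)$ and

$$(-1)^r\sigma_u^{(2r)}=a_u+c_u\,u\quad\text{a.e. on }T. \tag{4}$$

Here $a_u=a(x_u,\lambda_u,\cdot)$ and $c_u=c(x_u,\lambda_u,\cdot)$. Moreover $c^*:=c_{u^*}>0$ a.e. on $S$.

Thus the problem has intrinsic order $r$ and satisfies the strengthened Kelley condition. For $r=1$ the representation (4) is automatic if $f_i,L_i$ are smooth. Nothing is assumed about the number of arcs or their junctions.

The following condition will be assumed only where stated. It holds if $\beta\in W^{2r,\infty}(T)$.

**(L)** For every $\varepsilon>0$ there is $w\in W^{2r,\infty}(T)$ with $|\{t\in S:w(t)\ne1/\beta(t)\}|<\varepsilon$.

Our model problem on $T=[0,1]$ is

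$$y^{(r)}=\beta u,\qquad y(0)=\dots=y^{(r-1)}(0)=0,\qquad J(u)=\tfrac12\int_0^1y^2\,dt. \tag{$M_r$}$$

Here $J$ is strictly convex, $u^*=0$, $S=T$ and $(-1)^r\sigma_u^{(2r)}=\beta u$. For $r=2$ and $\beta=1$ this is Fuller's problem started at the origin.

**Lemma 1:** (i) *If $u_j\rightharpoonup u$ in $U_{ad}$, then $J(u_j)\to J(u)$, and $\sigma_{u_j},a_{u_j},c_{u_j}$ converge uniformly to $\sigma_u,a_u,c_u$. The sets $P_\mu(v)$ are nonempty.*

(ii) *If $u_j\in P_{\mu_j}(v_j)$ and $\mu_j\to0$, then $u_j\rightharpoonup u^*$ and $\int_{T\setminus S}|u_j-u^*|\,dt\to0$.*

**Proof:** (i) By Gronwall's lemma, states and costates are uniformly bounded and uniformly Lipschitz. Since $u$ enters affinely, we can pass to the limit along uniformly convergent subsequences in (2) and in the integrated forms of (1) and (3). These equations have unique solutions, so the whole sequence converges. Minimizers exist because $U_{ad}$ is weakly compact and the norm is weakly lower semicontinuous.

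(ii) We have $J(u_j)\le J(u^*)+2|T|\mu_j$, so every weak cluster point equals $u^*$. On $T\setminus S$ we have $|u_j-u^*|=u^*(u^*-u_j)$, which tends weakly to zero ∎

**Lemma 2:** *Let $u\in P_\mu(v)$. Then $u$ is $\mu$-stable, $J(u)+\mu\|u-v\|\le J(v)$ and $\|u-v\|\le\|u^*-v\|$. For a.e. $t$ the value $u(t)$ minimizes $K_\mu(x_u(t),\cdot,v(t),\lambda_u(t),t)$ on $[-1,1]$. In particular, a.e.,*

$$\beta\sigma_u>\mu\ \Rightarrow\ u=-1,\qquad\beta\sigma_u<\mu\ \Rightarrow\ u\ge v, \tag{5}$$

$$\beta\sigma_u<-\mu\ \Rightarrow\ u=1,\qquad\beta\sigma_u>-\mu\ \Rightarrow\ u\le v. \tag{6}$$

**Proof:** Stability follows from the triangle inequality, and the two inequalities follow by comparison with $v$ and $u^*$. Comparing $u$ with $u+s(z-u)$, using convexity of the norm and letting $s\downarrow0$, we get

$$\int_T\beta\sigma_u(z-u)\,dt+\mu\|z-v\|-\mu\|u-v\|\ge0\qquad(z\in U_{ad}).$$

Taking $z$ equal to a rational constant on an arbitrary measurable set, and to $u$ elsewhere, gives the pointwise statement. Then (5) and (6) are read off from the slopes of $K_\mu$ ∎

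For convex $J$ the pointwise condition conversely implies $u\in P_\mu(v)$. In that case Step 3 is the step of [4] with $\lambda^k$ in place of $\lambda^{k-1}$.

We shall often use the following fact. If $q\in W^{2r,\infty}(T)$, then by Rolle's theorem $q,q',\dots,q^{(2r-1)}$ vanish at every accumulation point of the zeros of $q$. Consequently $q^{(2r)}=0$ a.e. on $\{q=0\}$.

## 3. Remarks about the weights and the costate

**1.** The weights have to tend to zero. In $(M_1)$ with $\beta=1$, take $u^0\equiv s\in(0,1]$. Then $\sigma_{u^0}=s(1-t^2)/2$. If all weights exceed $s/2$, we get $u^k=u^0$ for all $k$, with either choice of the costate. But $u^0$ is not an extremal. Hence Assertion 4 of [4, Theorem 2] does not hold as stated; its proof omits the subgradient of the penalty.

**2.** With the old costate, vanishing weights do not help. In $(M_r)$ with $\beta=1$, the step of [4] minimizes $\sigma_{u^{k-1}}(t)z+\mu_k|z-u^{k-1}(t)|$ over $z\in[-1,1]$. If $|u^{k-1}|=1$ a.e., then $\sigma_{u^{k-1}}^{(2r)}\neq0$ a.e., so the set $\{|\sigma_{u^{k-1}}|=\mu_k\}$ is null. Hence $|u^k|=1$ a.e. too. Starting from $u^0\equiv1$, no choice of weights gives $L_1$-convergence to $u^*=0$.

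## 4. Estimation of the switching function

By the minimum principle $\sigma^*=0$ a.e. on $S$. Hence $a_{u^*}+c^*u^*=0$ a.e. on $S$, and Taylor's formula gives

$$\sigma^*(t+h)=o(h^{2r})\quad\text{at every density point }t\text{ of }S. \tag{7}$$

We call $(E,w,\delta)$ a *regular triple* if $E\subset S$ is measurable, $w\in W^{2r,\infty}(T)$, $0<\delta\le1$, and

$$w=1/\beta,\qquad c^*\ge\delta,\qquad|u^*|\le1-\delta\qquad\text{on }E.$$

Under (L) there are regular triples with $|S\setminus E|$ and $\delta$ arbitrarily small. Given a triple, we put $\kappa=\delta^2/2$ and

$$V^\pm(u)=\{t\in E:\pm(u(t)-u^*(t))\ge\delta\},\qquad V(u)=V^+(u)\cup V^-(u).$$

Points of $E$ with $u=\pm1$ belong to $V^\pm(u)$. For a $\mu$-stable control $u$ we write $q^\pm=\sigma_u\mp\mu w$. On $E$ the sign of $q^\pm$ is that of $\beta\sigma_u\mp\mu$.

**Lemma 3:** *For each regular triple there are $\mu_0,M>0$ and a function $\gamma:(0,\mu_0]\to[0,\kappa]$ with $\gamma(\mu)\to0$ as $\mu\to0$, such that the following holds. If $u$ is $\mu$-stable, $\mu\le\mu_0$, and $q$ is either of $q^\pm$, then $|q^{(2r)}|\le M$ a.e. on $T$ and*

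$$\big|(-1)^rq^{(2r)}-c^*(u-u^*)\big|\le\gamma(\mu)\quad\text{a.e. on }S. \tag{8}$$

*Consequently*

$$(-1)^rq^{(2r)}\ge\kappa\ \text{ a.e. on }V^+(u),\qquad(-1)^rq^{(2r)}\le-\kappa\ \text{ a.e. on }V^-(u), \tag{9}$$

$$|u-u^*|\le\gamma(\mu)/\delta\le\delta/2\quad\text{a.e. on }E\cap\{q=0\}. \tag{10}$$

**Proof:** Let $\gamma(\mu)$ be the supremum, over all $\mu$-stable $u$, of

$$\|a_u-a_{u^*}\|_\infty+\|c_u-c^*\|_\infty+\mu\|w^{(2r)}\|_\infty.$$

It tends to zero by Lemma 1, so it is at most $\kappa$ on some interval $(0,\mu_0]$. Now (4) gives the bound $M$ and (8). The last two statements follow from (8) and $c^*\ge\delta$ ∎

The next lemma forces $q$ to vanish.

**Lemma 4:** *There is $\eta\in(0,1)$, depending only on $r,M,\kappa$, with the following property. Let $q\in W^{2r,\infty}(t-\rho,t+\rho)$ satisfy $|q|\le\eta\rho^{2r}$ and $|q^{(2r)}|\le M$. Let $G$ be a measurable set such that*

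$$(-1)^rq\,q^{(2r)}\le-\kappa|q|\ \text{ a.e. on }G,\qquad|(t-s,t+s)\setminus G|\le\eta s\ \text{ for }0<s\le\rho.$$

*Then $q(t)=0$.*

**Proof:** It suffices to show that the assumptions hold again with $\rho/2$, because iteration then gives $q(t)=0$. By scaling we may take $t=0$ and $\rho=1$. We have to prove $|q|\le4^{-r}\eta$ on $(-\frac12,\frac12)$. Constants $C$ depend only on $r,M,\kappa$.

The Landau–Kolmogorov inequality on an interval gives

$$\|q^{(j)}\|_\infty\le C\eta^{1-j/(2r)}\qquad(0\le j<2r).$$

Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac34,\frac34]$. Integration by parts yields

$$(-1)^r\!\int\chi qq^{(2r)}=\int\chi\,(q^{(r)})^2-\frac r2\int\chi''(q^{(r-1)})^2+\sum_{j\le r-2}\binom rj\int\chi^{(r-j)}q^{(j)}q^{(r)}\ \ge\ -C\eta^{1+1/r}.$$

By assumption the left side is at most $-\kappa\int\chi|q|+(\kappa+M)\eta^2$. Hence

$$\int\chi|q|\le C\eta^{1+1/r}.$$

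Suppose that $|q(s)|>4^{-r}\eta$ for some $|s|<\frac12$. By the bound for $q'$, we have $|q|\ge4^{-r}\eta/2$ on an interval about $s$ of length $C^{-1}\eta^{1/(2r)}$. For small $\eta$ this interval lies in $[-\frac34,\frac34]$. Then $\int\chi|q|\ge C^{-1}\eta^{1+1/(2r)}$, which contradicts the previous bound if $\eta$ is small enough ∎

For even order there is also an obstruction to the vanishing of $q$.

**Lemma 5:** *Let $r$ be even, fix a regular triple and put $\alpha=\kappa/(25r(\kappa+M))$. Let $u$ be $\mu$-stable with $\mu\le\mu_0$, and let $I\subset T$ be an interval. If $|I\setminus V^+(u)|\le3\alpha|I|$, then $q^+\ne0$ a.e. on $I$. The same holds for $V^-(u)$ and $q^-$.*

**Proof:** Otherwise $q=q^+$ and its first $2r-1$ derivatives vanish at some $t\in I$. By reflection we may assume $[t,t+|I|/2)\subset I$. For $|I|/4\le h<|I|/2$, Taylor's formula and (9) give

$$q(t+h)\ge\frac{h^{2r-1}}{(2r-1)!}\Big(\frac{\kappa h}{2r}-3\alpha(\kappa+M)|I|\Big)>0.$$

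Since $u\in P_\mu(u)$, (5) shows that $u=-1$ at almost all of these points $t+h$ which lie in $E$. Thus $|I\setminus V^+(u)|\ge|I|/4>3\alpha|I|$, a contradiction. For the second statement use $-q^-$ and (6) ∎

## 5. Results on convergence

**Theorem 1:** *Let* (H1)–(H3) *hold, with any $r\ge1$.*

1. *If* (L) *holds, then for every $v\in U_{ad}$*
$$\sup\{\|u-u^*\|:u\in P_\mu(v)\}\to0\quad\text{as }\mu\to0.$$
*Hence, for every $u^0$, a decreasing null sequence of weights can be chosen successively so that $\|u^k-u^*\|\le2^{-k}$ for $k\ge1$.*

2. *If* (L) *fails and $u^0\ne u^*$ a.e. on $S$, for instance $u^0\equiv1$, then for no choice of positive weights does a subsequence of $(u^k)$ converge to $u^*$ in $L_1$.*

**Proof:** 1. Let $\mu_j\to0$ and $u_j\in P_{\mu_j}(v)$. Fix a regular triple and put $G=V^+(v)$ and $q_j=\sigma_{u_j}-\mu_jw$. By (5), a.e. on $G$ we have $u_j=-1$ where $q_j>0$, and $u_j\ge v$ where $q_j<0$. So for $\mu_j\le\mu_0$, (9) gives

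$$(-1)^rq_jq_j^{(2r)}\le-\kappa|q_j|\quad\text{a.e. on }G.$$

Let $t$ be a density point of $G$. By (7) we can choose $\rho$ so that the density assumption of Lemma 4 holds and $|\sigma^*|\le\eta\rho^{2r}/2$ on $(t-\rho,t+\rho)$. By Lemma 1, $q_j\to\sigma^*$ uniformly. Therefore Lemma 4 gives $q_j(t)=0$ for all large $j$. By (10), $u_j\to u^*$ a.e. on $G$.

The same argument with $q^-$ and (6) applies to $V^-(v)$. Letting $|S\setminus E|$ and $\delta$ tend to zero, we get $u_j\to u^*$ a.e. on $S\cap D$, where $D=\{v\ne u^*\}$. Together with Lemma 1(ii) this gives $\int_D|u_j-u^*|\,dt\to0$. On the rest of $T$, Lemma 2 yields

$$\int_{T\setminus D}|u_j-u^*|\,dt=\int_{T\setminus D}|u_j-v|\,dt\le\|u^*-v\|-\int_D|u_j-v|\,dt\to0.$$

2. Suppose that a subsequence converges to $u^*$; we may assume that it does so a.e. Put $C_k^\pm=\{\beta\sigma_{u^k}=\pm\mu_k\}$. For a.e. $t$ outside all these sets, (5) and (6) give

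$$u^k(t)\in\{u^0(t),-1,1\}\quad\text{for all }k.$$

For a.e. $t\in S$ this finite set does not contain $u^*(t)$. Hence the sets $C_k^\pm$ cover $S$ up to a null set.

On $C_k^\pm$ the function $1/\beta$ equals $\pm\sigma_{u^k}/\mu_k\in W^{2r,\infty}(T)$. Given $\varepsilon>0$, choose finitely many disjoint compact sets, each contained in one $C_k^\pm$, which cover $S$ up to measure less than $\varepsilon$. Joining the corresponding functions by smooth cut-offs with disjoint supports, we obtain (L) ∎

Condition (L) can fail for $\beta\in C^{2r-1}(T)$. There are continuous functions which are approximately differentiable almost nowhere [6]. In $(M_r)$, let $(1/\beta)^{(2r-1)}$ be such a function. If $1/\beta$ agreed with some $w\in W^{2r,\infty}(T)$ on a set of positive measure, then $(1/\beta)^{(2r-1)}$ would agree a.e. on that set with the Lipschitz function $w^{(2r-1)}$. This is impossible.

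**Theorem 2:** *Let* (H1)–(H3) *and* (L) *hold with $r=1$. Then, for every $u^0$ and every sequence of positive weights $\mu_k\to0$, each sequence generated by the algorithm converges to $u^*$ in $L_1$ and a.e. on $S$.*

**Proof:** Fix a regular triple and a density point $t$ of $E$. By (7) there is $\rho>0$ such that $|\sigma^*(t\pm\rho)|<\kappa\rho^2/4$ and

$$(\kappa+M)\,|(t-s,t+s)\setminus E|\le\kappa s/2\qquad(0<s\le\rho).$$

Let $q_k^\pm=\sigma_{u^k}\mp\mu_kw$. For large $k$ we have $\mu_k\le\mu_0$, and by Lemma 1 both functions have modulus less than $\kappa\rho^2/4$ at the points $t\pm\rho$.

Suppose that $q=q_k^+$ is positive at $t$ for such a $k$. By reflection we may assume $q'(t)\ge0$. By (5) and (9) we have $q''\ge\kappa$ a.e. on $E\cap\{q>0\}$. As long as $q>0$ on $[t,t+s]$ with $s\le\rho$, it follows that

$$q'(t+s)\ge\kappa s-(\kappa+M)\,|(t,t+s)\setminus E|\ge\kappa s/2.$$

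So $q$ stays positive on $[t,t+\rho]$ and $q(t+\rho)\ge\kappa\rho^2/4$, a contradiction. Thus $q_k^+(t)\le0$, and likewise $q_k^-(t)\ge0$.

By (5), (6) and (10), for a.e. $t\in E$ and all large $k$, depending on $t$, we now have

$$u^k(t)=u^{k-1}(t)\qquad\text{or}\qquad|u^k(t)-u^*(t)|\le\gamma(\mu_k)/\delta.$$

Hence $(u^k(t))$ is eventually constant or tends to $u^*(t)$. By (L), the sequence $(u^k)$ converges a.e. on $S$. Lemma 1(ii) identifies the limit as $u^*$ and settles $T\setminus S$ ∎

## 6. Results on divergence

In this section $r$ is even and $J$ is strictly convex on $U_{ad}$, so each $P_\mu(v)$ consists of one control. We fix a regular triple, with constants as in Lemmas 3 and 5. Relations between sets are meant up to null sets.

A *chain from $(v,\mu)$ to $\mu'$* consists of weights $\mu_0\ge\mu=\nu_0>\nu_1>\dots>\nu_N=\mu'>0$, a $\mu$-stable control $u_0=v$, and the controls $u_j\in P_{\nu_j}(u_{j-1})$. Each $u_j$ is $\nu_j$-stable, so chains can be cut and joined. A chain is *monotone* if $j\mapsto u_j(t)$ is monotone for a.e. $t$.

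**Lemma 6:** *For $\mu_*\in(0,\mu_0)$ and $\varepsilon>0$ there is $d>0$ such that every chain with $\mu'\ge\mu_*$ and $\mu-\mu'\le d$ is monotone and satisfies $\|u_N-v\|<\varepsilon$.*

**Proof:** Summing the descent inequalities of Lemma 2 gives $J(u_N)+\mu'\|u_N-v\|\le J(v)$. With $z=(v+u_N)/2$, stability of $v$ gives $J(v)\le J(z)+\frac\mu2\|u_N-v\|$. Hence

$$J(v)+J(u_N)-2J(z)\le(\mu-\mu')\|u_N-v\|\le2|T|d.$$

Take any sequence of such chains with $d\to0$. Along a subsequence the initial and final controls converge weakly. By Lemma 1 and strict convexity their limits coincide. It follows that

$$\|\beta\sigma_{u_N}-\beta\sigma_v\|_\infty\to0\qquad\text{and}\qquad\int_T\beta\sigma_v(v-u_N)\,dt\to0$$

as $d\to0$, uniformly over all such chains.

Initial parts of chains are chains. So for small $d$ we have $|\beta\sigma_{u_j}-\beta\sigma_v|\le\mu_*/2$ for all $j$. By (5) and (6), a value can then decrease only where $\beta\sigma_v\ge\mu_*/2$, and increase only where $\beta\sigma_v\le-\mu_*/2$. Thus the chain is monotone, and

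$$\tfrac12\mu_*\|u_N-v\|\le\int_T\beta\sigma_v(v-u_N)\,dt.$$

The right side is less than $\frac12\mu_*\varepsilon$ for small $d$ ∎

For a monotone chain we define

$$A=\big(V^+(u_0)\setminus V^+(u_N)\big)\cup\big(V^-(u_0)\setminus V^-(u_N)\big),$$

$$Z=\{t\in V(u_0):t\notin V(u_j)\text{ for some }j\}.$$

Thus $A$ is the set of times at which the control leaves its side of $u^*$, and $Z$ is the set at which it comes close to $u^*$. These sets have the following properties.

**(a)** $Z\subset A$. If the chain is cut into consecutive chains with sets $A_i,Z_i$, then $A$ is the disjoint union of the $A_i$. A point of $Z$ lies in $Z_i$ for the piece during which it first leaves $V$. All this follows from monotonicity.

**(b)** $|A|\le(2/\delta)\|u_N-u_0\|$. Indeed, suppose that $t$ leaves $V^+$ at step $j$. Then $q^+(t)\ge0$ for $u_j$, by (5). By (5) and (10), either $u_j(t)=-1$ or $|u_j(t)-u^*(t)|\le\delta/2$. So the value drops by at least $\delta/2$. The case of $V^-$ is symmetric.

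**(c)** If $t\in Z\cap V^\pm(u_0)$ first leaves $V$ at step $j$, then $q^\pm(t)=0$ for $u_j$. Indeed, in the case of $V^+$ the values at $t$ are nonincreasing, so $t\in V^+(u_{j-1})$. As in (b) we get $q^+(t)\ge0$, and $u_j(t)=-1$ is excluded because $t\notin V(u_j)$.

Lemma 5 protects an interval only until a fixed small fraction of it has changed sides. We show that this is enough.

**Lemma 7:** *Let $[\nu',\nu]\subset(0,\mu_0]$, with $\nu'<\nu$, be an interval such that all chains with weights in it are monotone. For every $\nu$-stable $v$ and every $\varepsilon>0$ there is a chain from $(v,\nu)$ to $\nu'$ with $|Z|<\varepsilon$.*

**Proof:** For $\theta>0$ consider the following statement.

> $B(\theta)$: For all $\mu'<\mu$ in $[\nu',\nu]$, every $\mu$-stable $v$, every partition $\mathcal I$ of $T$ into finitely many intervals and every $\varepsilon>0$, there is a chain from $(v,\mu)$ to $\mu'$ with
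> $$|Z\cap I|\le\theta\,|A\cap I|+\varepsilon\qquad(I\in\mathcal I).$$

By (a), $B(1)$ is true. We prove that $B(\theta)$ implies $B((1-\alpha)\theta)$. Then $B((1-\alpha)^j)$ holds for all $j$, and the lemma follows with $\mathcal I=\{T\}$.

Let $\mu',\mu,v,\mathcal I,\varepsilon$ be given, and let $\mathcal J$ be a finite refinement of $\mathcal I$. Call $I\in\mathcal J$ *positive* if $|I\setminus V^+(v)|\le\alpha|I|$, and *negative* if $|I\setminus V^-(v)|\le\alpha|I|$. Let $R$ consist of the points of $V^+(v)$ outside the positive intervals and the points of $V^-(v)$ outside the negative intervals. By Lebesgue's density theorem we can choose $\mathcal J$ so that $|R|<\varepsilon/2$.

By Lemma 6 and (b), we can divide $[\mu',\mu]$ into finitely many parts, say $p$, so short that every chain with weights in one part satisfies

$$|A|\le\alpha\min_{I\in\mathcal J}|I|. \tag{11}$$

We apply $B(\theta)$ to these parts in succession, starting from $v$, with the partition $\mathcal J$ and the tolerance $\varepsilon'=\varepsilon/(2p\,\#\mathcal J)$. This gives chains with sets $A_i,Z_i$ for $1\le i\le p$. Their concatenation is monotone; let $A,Z$ be its sets.

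Let $I\in\mathcal J$ be positive. Let $m$ be the least index with $\sum_{i\le m}|A_i\cap I|\ge\alpha|I|$, and put $m=p$ if there is none. By (11) this sum is at most $2\alpha|I|$. Hence every control $u$ of the first $m$ chains satisfies

$$|I\setminus V^+(u)|\le3\alpha|I|.$$

By Lemma 5 and (c), almost no point of $V^+(v)\cap I$ leaves $V$ during these chains. The points of $V^-(v)\cap I$ belong to $R$. So (a) gives

$$|Z\cap I|\le|R\cap I|+\sum_{i>m}|Z_i\cap I|\le|R\cap I|+\theta\sum_{i>m}|A_i\cap I|+p\varepsilon'.$$

The last sum is empty if $m=p$. Otherwise, by (a) and the choice of $m$, it is at most

$$|A\cap I|-\alpha|I|\le(1-\alpha)|A\cap I|.$$

In both cases

$$|Z\cap I|\le(1-\alpha)\theta\,|A\cap I|+|R\cap I|+p\varepsilon'. \tag{12}$$

The same argument proves (12) for negative intervals. For the remaining intervals (12) holds because $Z\cap I\subset R$. Summing (12) over the intervals of $\mathcal J$ contained in a member of $\mathcal I$, we obtain $B((1-\alpha)\theta)$ ∎

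**Theorem 3:** *Let $r$ be even.*

1. *Let* (H1)–(H3) *and* (L) *hold, let $J$ be strictly convex on $U_{ad}$, and let $0<\varepsilon<|S|$. Then there are $u^0\in U_{ad}$ and a strictly decreasing null sequence of weights such that*
$$\big|\{t\in S:|u^k(t)|=1\text{ for all }k\}\big|>|S|-\varepsilon.$$
*No subsequence of $(u^k)$ converges in $L_1$.*

2. *In $(M_r)$ with $\beta=1$, every initial control $u^0\ne0$ admits a strictly decreasing null sequence of weights for which no subsequence of $(u^k)$ converges in $L_1$.*

**Proof:** Let a regular triple, a $\mu_0$-stable control $u^0$ and $\varepsilon>0$ be given. By Lemma 6, each interval $[2^{-j-1}\mu_0,2^{-j}\mu_0]$ splits into finitely many intervals to which Lemma 7 applies. We pass through all these intervals in decreasing order, using the tolerance $2^{-i-1}\varepsilon$ in the $i$-th one, $i\ge1$. A point which leaves $V$ belongs to the set $Z$ of one of these chains. So we obtain a strictly decreasing null sequence of weights with

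$$|V(u^0)\setminus W|<\varepsilon/2,\qquad W:=\bigcap_{k\ge0}V(u^k). \tag{13}$$

If $|W|>0$, then $\|u^k-u^*\|\ge\delta|W|$ for all $k$. Since $u^k\rightharpoonup u^*$, no subsequence then converges in $L_1$.

1. Choose a regular triple with $|S\setminus E|<\varepsilon/2$. Let $u^0=u^*$ on $T\setminus S$. On $S$ choose $u^0=\pm1$ so that $u^0$ and $u^*$ have the same integral over each interval of a partition of $T$. These controls converge weakly to $u^*$ as the mesh tends to zero. By Lemma 1 we can therefore arrange $\|\beta\sigma_{u^0}-\beta\sigma^*\|_\infty\le\mu_0$.

For $z\in U_{ad}$, convexity now gives

$$J(z)-J(u^0)+\mu_0\|z-u^0\|\ge\int_T\beta\sigma^*(z-u^0)\,dt=\int_T\beta\sigma^*(z-u^*)\,dt\ge0.$$

Thus $u^0$ is $\mu_0$-stable. Since $V(u^0)=E$, (13) gives $|W|>|S|-\varepsilon$. On $W$, (10) excludes $q^\pm=0$ for every $u^k$. Hence (5) and (6) give $u^k\in\{u^{k-1},-1,1\}$ a.e. on $W$, and so $|u^k|=1$ there for all $k$.

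2. Take $E=T$, $w=1$, and $\delta\in(0,1]$ such that $V(u^0)=\{|u^0|\ge\delta\}$ has positive measure. Here $(q^\pm)^{(2r)}=u$, so Lemma 3 holds with $M=1$, $\gamma=0$ and *any* $\mu_0$. Choose $\mu_0>\|\sigma_{u^0}\|_\infty$. Then $u^0$ is $\mu_0$-stable by convexity, and (13) with $\varepsilon=|V(u^0)|$ gives $|W|>0$ ∎

The weights in Theorems 1 and 3 depend on the initial control, and the proofs give no explicit formula for them. We have not decided whether a prescribed sequence such as $\mu_k=2^{-k}$ gives convergence when $r\ge2$. Nor have we decided whether Theorem 3 extends to odd $r\ge3$, where the sign argument of Lemma 5 is not available.

## LITERATURE

[1] BERNIS, F.: *Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N.* Comm. Partial Differential Equations **9** (1984), 271–312.

[2] BONNANS, J.F.: *On an algorithm for optimal control using Pontryagin's maximum principle.* SIAM J. Control Optim. **24** (1986), 579–588.

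[3] EKELAND, I.: *On the variational principle.* J. Math. Anal. Appl. **47** (1974), 324–353.

[4] FLEMMIG, U., and H. POPPE: *On an algorithm for optimal control using an augmented Hamiltonian.*

[5] HINTERMÜLLER, M., K. PAPAFITSOROS and C.N. RAUTENBERG: *Analytical aspects of spatially adapted total variation regularisation.* arXiv:1609.01074.

[6] JARNÍK, V.: *Sur les nombres dérivés approximatifs.* Fund. Math. **22** (1934), 4–16.

[7] KATZ, R., F. CALÀ CAMPANA and G. GIORDANO: *Sakawa-Shindo algorithm for optimal control of time-delay systems, with applications to epidemiology.* arXiv:2604.25279.

[8] MCDANELL, J.P., and W.F. POWERS: *Necessary conditions for joining optimal singular and nonsingular subarcs.* SIAM J. Control **9** (1971), 161–173.

[9] MODIN, K., A. NACHMAN and L. RONDI: *A multiscale theory for image registration and nonlinear inverse problems.* Adv. Math. **346** (2019), 1009–1066.

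[10] REBEGOLDI, S., and L. RONDI: *On the optimality of convergence conditions for multiscale decompositions in imaging and inverse problems.* arXiv:2503.00827.

[11] SAKAWA, Y., and Y. SHINDO: *On global convergence of an algorithm for optimal control.* IEEE Trans. Automat. Control **AC-25** (1980), 1149–1153.

[12] TADMOR, E., S. NEZZAR and L. VESE: *A multiscale image representation using hierarchical $(BV,L^2)$ decompositions.* Multiscale Model. Simul. **2** (2004), 554–579.
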